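\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\floatstyle{ruled}
\newfloat{algorithm}{t}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\operatorname{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\one}{\mathbf{1}}

\title{Sparsification of Graphs and Matroids \\ by Random Minimum Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Give each edge of a connected, weighted graph an exponential clock whose rate is its weight,
and take the minimum spanning tree for the clock values.
This is the tree built by Karger's contraction algorithm.
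We show that, for $1/n \le \eps \le 1/4$, the reweighted union of $O(\log(n)/\eps^2)$
independent such trees preserves all cuts within $1\pm\eps$ with high probability.
The new weights are read off from the trees and their clocks,
so no connectivities or resistances are computed.
The number of trees is optimal, up to a constant factor, among rules that see only this information.
The theorem extends to every matroid of rank $r$, where $O(\log(r/\eps)/\eps^2)$ random greedy bases
suffice, however many elements there are.
As a consequence, a cut sparsifier of a hypergraph can be computed from an insertion-only stream
using a mergeable summary of $O(n\log(n)/\eps^2)$ hyperedges, each labeled with a real number.
The proof couples the trees with independent samples, and analyzes those samples
through a fractional packing of forests.
\end{abstract}

\section{Introduction}

A \emph{cut sparsifier} of a graph is a reweighted subgraph in which all cuts
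keep their values up to a factor of $1\pm\eps$.
Bencz\'ur and Karger \cite{BK} proved that every graph on $n$ vertices has one
with $O(n\log n/\eps^2)$ edges.
Their construction has two stages, as do most of its successors.
It first estimates how well the ends of each edge are connected,
and then samples the edges according to these estimates.

Fung and Harvey \cite{FH} (see also \cite{FHHP}) showed that local edge connectivity
can serve as the estimate, at the cost of another logarithmic factor.
Following work of Goyal, Rademacher and Vempala \cite{GRV},
they also showed that $O(\log^2 n/\eps^2)$ uniformly random spanning trees
form a sparsifier when each edge is weighted by its effective conductance.
Kyng and Song \cite{KS} proved that this sparsifier is spectral, and
Kaufman, Kyng and Sold\`a \cite{KKS} reduced the number of trees to $O(\log n/\eps^2)$.

A second random tree is implicit in the paper of Fung and Harvey.
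Their analysis rests on the contraction algorithm,
and the edges contracted by that algorithm form a minimum spanning tree
for random edge lengths \cite{KargerStein}.
This tree is much easier to generate than a uniform one,
but it lacks the two properties that their argument uses.
Its edge probabilities are not given by effective resistances,
and its edges can be positively correlated \cite{LPS}.
(See \cite{TZ,Gupta} for recent work on its pairwise correlations.)
This suggests the following questions.
\begin{itemize}
\item Do a few runs of the contraction algorithm already produce a sparsifier?
\item If so, can the weights be found from those runs alone, with no estimation stage?
\item The greedy algorithm makes sense in any matroid. Does it sparsify there too?
\end{itemize}
We answer all three positively, using a logarithmic number of runs.
We also show that the guarantee cannot be made spectral.

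\subsection{Notation}

Let $M$ be a loopless matroid of rank $r\ge1$ on a finite set $E$, with real weights $u_e>0$.
We write $u(A)=\sum_{e\in A}u_e$, and $\cl(A)$ for the set of elements spanned by $A$.
A \emph{flat} is a set $A$ with $\cl(A)=A$, and a \emph{cut} is the complement of a flat.
The reader may think throughout of a connected graph.
Then $r=n-1$, the independent sets are the forests,
$e\in\cl(A)$ means that $A$ connects the ends of $e$,
and the set $\delta(S)$ of edges leaving a vertex set $S$ is a cut.

Give each element $e$ an independent \emph{clock} $X_e$, exponentially distributed with rate $u_e$.
Scan the elements in increasing order of their clocks, and keep those not spanned by earlier ones.
The result is the \emph{random greedy basis} $T$.
In a graph it is the minimum spanning tree for the lengths $X_e$.
A \emph{timed} basis is $T$ together with the clocks of its elements.
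The \emph{spanning time} of $e\in E$ is
$$
\tau_e ~=~ \min\big\{\, t : e\in\cl(\{f\in T : X_f\le t\}) \,\big\}.
$$
Replacing $T$ by $E$ in this formula does not change its value.
In a graph, $\tau_e$ is the largest clock on the tree path between the ends of $e$.

Let $d_e=\Ex[\tau_e]$ and $p_e=\Pr[e\in T]$.
The mean spanning time $d_e$ plays the role that effective resistance plays for uniform trees:
\begin{equation}\label{eq:foster}
p_e=u_ed_e \qquad\text{and}\qquad \sum_{e\in E}p_e=r.
\end{equation}
Appendix~\ref{app:d} proves this and compares $d_e$ with edge connectivity and strength.

\subsection{Our results}

\begin{algorithm}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{procedure} SparsifyByGreedy($M$, $u$, $\rho$)\\
For $i=1,\ldots,\rho$\\
\> Draw fresh clocks and let $T_i$ be the timed greedy basis\\
For each $e\in T_1\cup\cdots\cup T_\rho$\\
\> Let $N_e$ be the number of bases $T_i$ that contain $e$\\
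\> Let $\sigma_e=\tau^1_e+\cdots+\tau^\rho_e$, where $\tau^i_e$ is the spanning time of $e$ in $T_i$\\
\> Set $w_e=N_e/\sigma_e$\\
Return $w$, with $w_e=0$ for all other elements
\end{tabbing}
\caption{Sparsification by random greedy bases.
In the analysis, $N_e$ and $\sigma_e$ are defined in the same way for every $e\in E$.}
\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} divides the number of times an element was chosen
by the total time for which it was available to be chosen.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$. With probability at least $1-25\rho r^3e^{-\eps^2\rho/800}$,
the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:cuts}
|w(C)-u(C)| ~\le~ \eps\, u(C) \qquad\text{for every cut } C.
\end{equation}
In particular, for $0<\zeta\le1/2$, taking $\rho=O(\eps^{-2}\log(r/(\eps\zeta)))$
gives failure probability at most $\zeta$.
The same statements hold for the weights $w_e=N_e/(\rho d_e)$.
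\end{theorem}

At most $\rho r$ elements receive nonzero weight.
The number of rounds depends neither on $|E|$ nor on $u$.
The second choice of weights is the direct analog of weighting uniform trees by conductances.

\begin{corollary}\label{cor:graphs}
Let $G$ be a connected, weighted graph on $n$ vertices and let $1/n\le\eps\le1$.
With high probability, $O(\log n/\eps^2)$ random minimum spanning trees,
generated and weighted as in Algorithm~\ref{alg:main}, form a cut sparsifier of $G$.
\end{corollary}

If $M$ is represented by vectors $x_e$ over any field,
then $\{e:\langle x_e,y\rangle\ne0\}$ is a cut for each $y$.
So Theorem~\ref{thm:main} preserves the weights of all codewords of a linear code.
It also covers hypergraphs, by an encoding of Khanna, Putterman and Sudan \cite{KPS}.
Represent a hyperedge of size $k\ge2$ by the rational vector
with entries $1,\ldots,1,-(k-1)$ on its vertices and zeros elsewhere.
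The sum of its entries over a vertex set $S$ is nonzero exactly when $S$ splits the hyperedge,
and these vectors have rank at most $n-1$.

The existence of sparsifiers of this size is known.
Chen, Khanna and Nagda \cite{CKN} proved it for hypergraphs.
Quanrud \cite{Quanrud}, extending work of Karger \cite{KargerMatroid},
obtained $O(r\log|E|/\eps^2)$ elements for matroids by sampling according to strengths,
and that construction can be iterated.
For graphs, $O(n/\eps^2)$ edges suffice \cite{BSS}.
The content of Theorem~\ref{thm:main} is that independent greedy bases
give a sparsifier in one step and supply their own weights.
This leads to the memory bounds in Section~\ref{sec:algs}.

\paragraph{Comparison with independent sampling.}
In place of negative correlation, we use a coupling that traps the union of the bases
between two independent samples of nearly equal density.

\begin{theorem}\label{thm:coupling}
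Let $0<\eta<1$. Algorithm~\ref{alg:main} can be coupled with vectors $P^-$ and $P^+$,
each having independent Poisson coordinates with $\Ex[P^\pm_e]=(1\pm\eta)\rho p_e$,
so that with probability at least $1-5\rho re^{-\eta^2\rho/8}$,
\begin{itemize}
\item $P^-_e\le N_e\le P^+_e$ for every $e$, and
\item $|\sigma_e-\rho d_e|\le\eta\rho d_e$ for every $e$ with $N_e>0$.
\end{itemize}
\end{theorem}

Couplings of this form were proposed for random regular graphs by Kim and Vu \cite{KimVu}.
M\'esz\'aros and Peled \cite{MP} recently coupled a single uniform spanning tree
with a product measure, with small Hamming error, in graphs of large minimum degree.
Our next theorem analyzes the independent samples.

\begin{theorem}\label{thm:indep}
Let $\gamma>0$ and $0<\eta\le1/10$.
Let $P_e$ be independent Poisson variables with means $\gamma p_e$, and let $w_e=P_e/(\gamma d_e)$.
With probability at least $1-3r^2(1+2\gamma r)e^{-\eta^2\gamma}$,
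every cut $C$ satisfies $|w(C)-u(C)|\le5\eta\,u(C)$.
\end{theorem}

For graphs, $1/d_e$ is at most the edge connectivity,
so the method of \cite{FH} would give such a result with $\gamma=O(\log^2n/\eta^2)$.
Theorem~\ref{thm:indep} needs only one logarithm.
It also applies to matroids, where sampling by connectivity can require $\gamma=\Omega(r)$
(Appendix~\ref{app:d}).

\paragraph{Packing forests.}
The main ingredient in Theorem~\ref{thm:indep} is the following structural result.

\begin{theorem}\label{thm:layers}
There is a random increasing family $(F_t)_{t>0}$ of independent sets,
equal to a basis for all large $t$, with the following properties.
Let $\theta_e=\min\{t:e\in\cl(F_t)\}$ and $\theta_C=\min\{t:F_t\cap C\ne\emptyset\}$.
\begin{enumerate}
\item[\textup{(L1)}] $\Ex\int_0^\infty\one[f\in F_t]\,t^{-2}\,dt=u_f$ for every element $f$.
\item[\textup{(L2)}] $\Ex[\theta_e]\le2d_e$ for every element $e$.
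\item[\textup{(L3)}] $\Ex[\theta_C^{-3/2}]\le\sqrt\pi\,u(C)^{3/2}$ for every non-empty cut $C$.
\end{enumerate}
\end{theorem}

To interpret this, give each non-empty independent set $F$
the coefficient $\Ex\int_0^\infty\one[F_t=F]\,t^{-2}\,dt$.
By (L1) this is a fractional packing with capacities $u$.
By (L2), the sets that span $e$ have total coefficient $\Ex[1/\theta_e]\ge1/(2d_e)$.
Thus one packing serves all elements, however widely the values $d_e$ vary.

\subsection{Algorithms}\label{sec:algs}

The timed bases form a summary of the input that can be maintained with no loss of accuracy.
We count memory in \emph{labeled elements}, each consisting of an element and one real number.
We assume that spans can be tested among stored elements,
and that the input is chosen independently of the clocks.

\begin{corollary}\label{cor:stream}
The output of Algorithm~\ref{alg:main} can be computed in one pass over an insertion-only stream,
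keeping at most $\rho r$ labeled elements between insertions.
If each element has the same clocks wherever it occurs,
then the summary of $A\cup B$ is determined by the summaries of $A$ and $B$,
even when these sets overlap.
In particular, for $1/n\le\eps\le1$, a summary of $O(n\log n/\eps^2)$ labeled hyperedges
yields a cut sparsifier of a weighted hypergraph with high probability.
\end{corollary}

\begin{proof}
Fix the clocks of one round and let $T(A)$ be the greedy basis of $A$.
Discarding an element that is spanned by earlier ones changes the span of no initial segment.
Hence $T(A\cup B)=T(T(A)\cup T(B))$.
This gives the rule for merging, and an insertion is the case $|B|=1$.
The weights $w_e$ are functions of the timed bases.
\end{proof}

\paragraph{Graphs.}
The closest earlier algorithm is the refinement sampling of Goel, Kapralov and Khanna \cite{GKK}.
It estimates strengths from the components of random subgraphs and then draws a separate sample.
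Its one-pass version produces $O(n\log^3n/\eps^2)$ edges before further sparsification.
Repeated resparsification maintains a spectral sparsifier with $O(n\log n/\eps^2)$ edges \cite{KPPS},
but its state depends on the order of the stream and on repetitions.
Linear sketches \cite{AGM,LMW} also handle deletions, with additional logarithmic factors.
For a multigraph on two vertices, Algorithm~\ref{alg:main} is essentially
Cohen's estimator for the size of a set \cite{Cohen}.

\paragraph{Hypergraphs.}
For insertion-only streams, Khanna, Putterman and Sudan \cite{KPSStream}
achieve memory within polylogarithmic factors of $n/\eps^2$ hyperedges.
Cohen-Addad, Woodruff, Xie and Zhou \cite{CWXZ} obtain the stronger spectral guarantee
in the space of $n\eps^{-2}\log n\log k\cdot\operatorname{poly}(\log\log m)$ hyperedges,
for $m$ hyperedges of size at most $k$.
To our knowledge, Corollary~\ref{cor:stream} is the first one-pass bound for cuts
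that matches the offline size in \cite{CKN} up to a constant factor.

\subsection{Limits of the method}

The following lower bounds are proven in Section~\ref{sec:lb}.

\begin{lemma}\label{lem:lb}
Let $0<\eps\le1/4$ and $n\ge7$.
Suppose that $\rho$ random minimum spanning trees suffice for one of the following tasks,
with probability at least $1/2$, on every connected, weighted graph with at most $n$ vertices.
\begin{enumerate}
\item[\textup{(a)}] Estimate all cuts within $1\pm\eps$, given only the timed trees.
Then $\rho=\Omega(\log n/\eps^2)$.
\item[\textup{(b)}] Reweight their union into a cut sparsifier, given the whole graph.
Then $\rho=\Omega(\log n/\eps)$.
\item[\textup{(c)}] Reweight their union so as to preserve the Laplacian quadratic form
within $1\pm\eps$, given the whole graph. Then $\rho=\Omega(n/\log n)$.
\end{enumerate}
\end{lemma}

\section{Sampling by mean spanning times}\label{sec:indep}

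This section derives Theorem~\ref{thm:indep} from Theorem~\ref{thm:layers}.

Fung and Harvey split the edges into connectivity classes,
and bound the error of a cut $C$ in each class in terms of the whole weight $u(C)$.
Summing over the classes costs a logarithm.
We will instead write the sample as a combination of layers $\cl(F_t)$,
in the manner of the strength decomposition of Bencz\'ur and Karger \cite{BK}.
In the layer $\cl(F_t)$, the cost of the union bound is proportional to $|C\cap F_t|$.
By (L1), these costs add up to exactly $u(C)$.

Take $(F_t)$ independent of the sample $P$, and write $\Ex_F$ for expectation over $(F_t)$ only.
Define
$$
a_e ~=~ \frac{1}{d_e\,\Ex_F[1/\theta_e]}.
$$
By (L2) and Jensen's inequality, $a_e\le2$.
The set $E$ is a cut and $\theta_e\ge\theta_E$, so (L3) shows that $a_e>0$.
For an independent set $F$ and a cut $C$, let
$$
Y_F(C)=\frac1\gamma\sum_{e\in C\cap\cl(F)}a_eP_e
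\qquad\text{and}\qquad
\mu_F(C)=\sum_{e\in C\cap\cl(F)}a_ep_e .
$$
Thus $\mu_F(C)$ is the mean of $Y_F(C)$.
Using $1/\theta_e=\int_{\theta_e}^\infty t^{-2}dt$, then \eqref{eq:foster} and (L1), we get
\begin{equation}\label{eq:decomp}
\begin{aligned}
w(C)&~=~\Ex_F\int_0^\infty Y_{F_t}(C)\,\frac{dt}{t^2},\\
u(C)&~=~\Ex_F\int_0^\infty\mu_{F_t}(C)\,\frac{dt}{t^2}
     ~=~\Ex_F\int_0^\infty|C\cap F_t|\,\frac{dt}{t^2}.
\end{aligned}
\end{equation}

\subsection{The error in one layer}

If $C\cap F=\emptyset$ then $C\cap\cl(F)=\emptyset$, because $E\setminus C$ is a flat.
In that case $Y_F(C)=\mu_F(C)=0$.
We may therefore define the \emph{excess} $Z_F$ as the least non-negative number such that
\begin{equation}\label{eq:excess}
|Y_F(C)-\mu_F(C)| ~\le~
\eta\Big(Y_F(C)+\mu_F(C)+|C\cap F|+Z_F\,\one[C\cap F\ne\emptyset]\Big)
\end{equation}
for every cut $C$. We will show that the excess is almost always zero.

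The number of cuts may grow with $|E|$, so we count only their intersections with the sample.
This is the double sampling argument of Vapnik and Chervonenkis \cite{VC},
with an offset term as in \cite{LRS}.

\begin{claim}\label{clm:sym}
Fix an independent set $F$, a subset $J\subseteq F$ of size $j\ge1$, and $\lambda\in\{-\eta,\eta\}$.
Then
$$
\Ex\Big[\max_{C\,:\,C\cap F=J}
\exp\Big(\gamma\lambda\big(Y_F(C)-\mu_F(C)\big)-\gamma\eta^2\big(Y_F(C)+\mu_F(C)\big)\Big)\Big]
~\le~(1+2\gamma r)^j .
$$
\end{claim}

\begin{proof}
Let $P'$ be an independent copy of $P$, and define $Y'_F$ from $P'$.
By Jensen's inequality, replacing both occurrences of $\mu_F(C)$ by $Y'_F(C)$
can only increase the expectation. We make this replacement.

Form a pool with $P_e+P'_e$ copies of each element $e$.
Its size $N$ is Poisson with mean $2\gamma r$.
Given the pool, each copy $x$ belongs to $P$ or $P'$ according to an independent fair sign $s_x$.
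For a fixed cut $C$, the exponent is $\sum_x(\lambda s_xa_x-\eta^2a_x)$,
summed over the copies in $C\cap\cl(F)$.
Its exponential has conditional expectation at most $1$, since
$$
\cosh(\eta a_x)\,e^{-\eta^2a_x}~\le~e^{\eta^2(a_x^2/2-a_x)}~\le~1 .
$$

The exponent depends on $C$ only through the set $W$ of copies that lie in the flat $\cl(F)\setminus C$.
This flat contains $F\setminus J$ and has rank at most $|F|$.
So there is a set $I\subseteq W$ with $|I|\le j$ such that $(F\setminus J)\cup I$ spans $W$.
Conversely, every copy spanned by $(F\setminus J)\cup I$ lies in the flat, and hence in $W$.
Thus $I$ determines $W$, and there are at most $\sum_{i\le j}\binom Ni$ possible sets $W$.
Bounding the maximum by a sum over these sets gives
$$
\Ex\sum_{i\le j}\binom Ni~=~\sum_{i\le j}\frac{(2\gamma r)^i}{i!}~\le~(1+2\gamma r)^j. \qedhere
$$
\end{proof}

Let $h=\eta^2\gamma$ and $q=r(1+2\gamma r)e^{-h}$.
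The failure probability claimed in Theorem~\ref{thm:indep} is $3rq$, so we may assume that $q\le1/2$.
Then $e^h\ge2+4\gamma\ge2+4h$, which forces $h>2$.

\begin{claim}\label{clm:excess}
Every independent set $F$ has $\Ex[Z_F^3]\le3q$.
\end{claim}

\begin{proof}
Suppose that $Z_F>y\ge0$.
Then, for some non-empty $J$, some $\lambda$ and some $C$,
the exponent in Claim~\ref{clm:sym} exceeds $h(|J|+y)$.
There are at most $r^j$ sets $J$ of size $j$. By Markov's inequality,
$$
\Pr[Z_F>y]~\le~2\sum_{j\ge1}r^j(1+2\gamma r)^je^{-h(j+y)}~\le~4q\,e^{-hy}.
$$
Integrating against $3y^2\,dy$ gives $\Ex[Z_F^3]\le24q/h^3\le3q$.
\end{proof}

\subsection{Summing over the layers}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Let $Z=\max_tZ_{F_t}$.
The family $(F_t)$ takes at most $r$ non-empty values and is independent of $P$,
so $\Ex[Z^3]\le3rq$ by Claim~\ref{clm:excess}.
Hence, with probability at least $1-3rq$, the sample $P$ satisfies $\Ex_F[Z^3]\le1$.
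Fix such a sample and let $C$ be any non-empty cut.
Integrating \eqref{eq:excess} and using \eqref{eq:decomp},
$$
|w(C)-u(C)|~\le~\eta\Big(w(C)+2u(C)+\Ex_F[Z/\theta_C]\Big).
$$
By H\"older's inequality and (L3),
$$
\Ex_F[Z/\theta_C]~\le~\Ex_F[Z^3]^{1/3}\,\Ex_F[\theta_C^{-3/2}]^{2/3}
~\le~\pi^{1/3}u(C)~\le~\tfrac32\,u(C).
$$
Since $w(C)\le u(C)+|w(C)-u(C)|$, it follows that $(1-\eta)\,|w(C)-u(C)|\le\frac92\eta\,u(C)$.
As $\eta\le1/10$, the error is at most $5\eta\,u(C)$.
\end{proof}

\section{The packing theorem}\label{sec:layers}

We now prove Theorem~\ref{thm:layers}.
A first attempt is to let $F_t$ be the part of the greedy basis built by time $t$.
This fails (L1): for small $t$ an element $f$ is present with probability about $u_ft$,
and the integral diverges.
We fix this by admitting an element of the basis only once a replacement for it has appeared.

Extend the clocks to independent Poisson processes.
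Element $f$ \emph{arrives} at rate $u_f$, and its first two arrivals are $X_f<X'_f$.
Let $\beta_f\in(0,\infty]$ be the first time at which the other elements that have arrived span $f$.
Then $\beta_f$ is independent of the arrivals of $f$, and almost surely $f\in T$ if and only if $X_f<\beta_f$.
The \emph{replacement time} of $f$ is
$$
b_f~=~\min\{X'_f,\beta_f\}.
$$
This is the time at which $f$ would become spanned if its first arrival were erased. Define
$$
F_t~=~\{\,f\in T: b_f\le t\,\}.
$$
These sets are independent, increase with $t$, and eventually equal $T$.

\begin{claim}
Property \textup{(L1)} holds.
\end{claim}

\begin{proof}
The integral in (L1) equals $\one[f\in T]/b_f$. Condition on $\beta_f=\beta$.
If $f$ arrives exactly once before $\beta$, then $f\in T$ and $b_f=\beta$.
If it arrives at least twice, then $f\in T$ and $b_f=X'_f$, which has density $u_f^2se^{-u_fs}$.
Otherwise $f\notin T$. So the conditional expectation is
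$$
\frac{u_f\beta e^{-u_f\beta}}{\beta}+\int_0^\beta\frac{u_f^2se^{-u_fs}}{s}\,ds~=~u_f,
$$
where the first term is read as zero if $\beta=\infty$.
\end{proof}

Dividing by a threshold set by the rest of the sample is the idea behind priority sampling \cite{DLT}.
The next claim shows that waiting for replacements at most doubles the mean spanning times.

\begin{claim}
Property \textup{(L2)} holds.
\end{claim}

\begin{proof}
Let $t$ be the first time at which the elements arriving in $(\tau_e,t]$ span $e$ by themselves.
By the strong Markov property, $t-\tau_e$ has the same law as $\tau_e$. Thus $\Ex[t]=2d_e$,
and it is enough to show that $\theta_e\le t$.

Let $D$ be a minimal subset of $\{f\in T:X_f\le\tau_e\}$ that spans $e$, and let $f\in D$.
Since $e\in\cl(D)\setminus\cl(D-f)$, the exchange property gives $f\in\cl(D-f+e)$.
Erase the first arrival of $f$, which occurs no later than $\tau_e$.
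The remaining arrivals up to time $t$ include all of $D-f$.
They also include all arrivals in $(\tau_e,t]$, and these span $e$.
Therefore the remaining arrivals span $f$, which means that $b_f\le t$.
So $D\subseteq F_t$ and $\theta_e\le t$.
\end{proof}

\begin{claim}
Property \textup{(L3)} holds.
\end{claim}

\begin{proof}
Suppose that $f\in F_t\cap C$.
Then $X_f\le b_f\le t$, and the other arrivals up to time $t$ span $f$.
They cannot all lie in the flat $E\setminus C$.
So $\theta_C$ is at least the time of the second arrival in $C$.
Arrivals in $C$ occur at rate $u(C)$, and hence
$$
\Ex[\theta_C^{-3/2}]~\le~u(C)^{3/2}\int_0^\infty s^{-3/2}\cdot se^{-s}\,ds~=~\sqrt\pi\,u(C)^{3/2}.
\qedhere
$$
\end{proof}

\section{Sparsifiers by random greedy bases}\label{sec:trees}

\subsection{The coupling}

We will run all $\rho$ rounds from a single Poisson process for each element,
pausing that process whenever the element is spanned.
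This is an instance of the random time change representation of Kurtz \cite{Kurtz}.
The dependence between elements then enters only through the total running times $\sigma_e$,
and these are concentrated.
The following claim is proven in Appendix~\ref{app:conc}.

\begin{claim}\label{clm:conc}
For every element $e$, every round $i$ and $0<\eta<1$,
\begin{align*}
\Pr\big[\sigma_e<(1-\eta)\rho d_e\big]&~\le~e^{-\eta^2\rho/8},\\
\Pr\big[e\in T_i\text{ and }|\sigma_e-\rho d_e|>\eta\rho d_e\big]&~\le~4p_e\,e^{-\eta^2\rho/8}.
\end{align*}
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Give each element $e$ a \emph{tape} $\Pi_e$, which is a Poisson process of rate $u_e$ on $(0,\infty)$,
and a pointer that starts at $0$. The tapes are independent.
Round $i$ begins at time $0$ with $T_i=\emptyset$.
The pointers of all elements outside $\cl(T_i)$ advance at unit speed, and the others stay still.
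When a pointer reaches a new point of its tape,
its element joins $T_i$ and is labeled with the current time.
The round ends when $T_i$ is a basis. Pointers are not reset between rounds.

After each insertion, conditionally on everything read so far,
the unread parts of the tapes are independent Poisson processes with their original rates.
This follows by induction: the strong Markov property applies to the tapes that were moving,
and the others were not examined.
So, with $A=E\setminus\cl(T_i)$, the next insertion occurs after an exponential time of rate $u(A)$,
and independently of that time it is $e\in A$ with probability $u_e/u(A)$.
The greedy algorithm with exponential clocks has the same transitions, by memorylessness.
We have therefore generated $\rho$ independent timed greedy bases.

The pointer of $e$ advances by $\tau^i_e$ in round $i$, so it ends at $\sigma_e$.
Each point that it reaches is an insertion of $e$. Thus
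$$
N_e~=~|\Pi_e\cap(0,\sigma_e]|.
$$
Define $P^\pm_e=|\Pi_e\cap(0,(1\pm\eta)\rho d_e]|$.
By \eqref{eq:foster}, these vectors have the required laws.
There are two bad events:
\begin{align*}
\mathcal A:&\quad\text{some $e$ has $N_e>0$ and $|\sigma_e-\rho d_e|>\eta\rho d_e$};\\
\mathcal B:&\quad\text{some tape $\Pi_e$ has a point $x$ with $\sigma_e<x\le(1-\eta)\rho d_e$}.
\end{align*}
If $\mathcal A$ fails, then the second conclusion of the theorem holds and $N_e\le P^+_e$ for all $e$.
If $\mathcal B$ fails, then $N_e\ge P^-_e$ for all $e$.

Summing the second bound of Claim~\ref{clm:conc} over $e$ and $i$ gives
$\Pr[\mathcal A]\le4\rho re^{-\eta^2\rho/8}$.
The tapes beyond their final pointers are fresh Poisson processes, so the first bound gives
$$
\Pr[\mathcal B]~\le~\sum_eu_e\cdot\rho d_e\cdot\Pr[\sigma_e<(1-\eta)\rho d_e]
~\le~\rho re^{-\eta^2\rho/8}. \qedhere
$$
\end{proof}

\subsection{Proof of the main theorem}

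\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\eps/10$ and take the coupling of Theorem~\ref{thm:coupling}.
Define $w^\pm_e=P^\pm_e/((1\pm\eta)\rho d_e)$.
When the conclusions of that theorem hold, both choices of $w$ satisfy
$$
\frac{1-\eta}{1+\eta}\,w^-_e~\le~w_e~\le~\frac{1+\eta}{1-\eta}\,w^+_e\qquad\text{for all }e.
$$
(If $N_e=0$ then $P_e^-=0$, so no bound on $\sigma_e$ is needed.)
Apply Theorem~\ref{thm:indep} to $w^-$ and $w^+$, with $\gamma=(1\pm\eta)\rho$.
If both applications succeed, then every non-empty cut satisfies
$$
1-10\eta~\le~\frac{(1-\eta)(1-5\eta)}{1+\eta}~\le~\frac{w(C)}{u(C)}
~\le~\frac{(1+\eta)(1+5\eta)}{1-\eta}~\le~1+10\eta .
$$
This is \eqref{eq:cuts}. The total failure probability is at most
$$
5\rho re^{-\eta^2\rho/8}+6r^2(1+2.2\rho r)e^{-0.9\eta^2\rho}~\le~25\rho r^3e^{-\eps^2\rho/800}.
$$
Since $xe^{-x}\le e^{-x/2}$, this is at most $\zeta$ whenever
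$\rho\ge1600\,\eps^{-2}\ln\big(20000\,r^3/(\eps^2\zeta)\big)$.
\end{proof}

\subsection{Lower bounds}\label{sec:lb}

\begin{proof}[Proof of Lemma~\ref{lem:lb}]
Parts (a) and (b) use the inequality $(1-\eps)(1+3\eps)>1+\eps$, which holds for $0<\eps\le1/4$.

(a) Take a path whose $n-1$ weights are chosen independently and uniformly from $\{1,1+3\eps\}$.
Every edge is a cut, so successful estimates identify all the weights.
The timed trees consist of $\rho$ independent clocks for each edge.
The Kullback--Leibler divergence between the two possible laws of these $\rho$ clocks is
$K=\rho\,(3\eps-\ln(1+3\eps))\le\frac92\eps^2\rho$.
Any test between two equally likely laws at divergence $K$
errs with probability at least $e^{-K}/4$ \cite[Lemma 2.6]{Tsybakov}.
The edges are independent, so all weights are identified with probability at most $(1-e^{-K}/4)^{n-1}$.
For this to be at least $1/2$ we need $\rho\ge\frac29\eps^{-2}\ln\frac{n-1}3$.

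(b) We adapt the chain construction of \cite[Section 4.1]{FH}.
Join $k=\lfloor(n-1)/2\rfloor$ triangles in a chain at cut vertices,
and give each triangle the weights $1$, $1$ and $3\eps$.
Every pair of edges of a triangle is a cut of the graph.
Suppose that the light edge of some triangle is in none of the trees.
Then each of the other two edges needs weight at least $(1-\eps)(1+3\eps)>1+\eps$,
and the cut formed by these two is too heavy.
In one round, the light edge is omitted with probability
$\frac2{2+3\eps}\cdot\frac1{1+3\eps}\ge e^{-9\eps/2}$, independently for each triangle.
The success probability is therefore at most $(1-e^{-9\eps\rho/2})^k$,
and we need $\rho\ge\frac29\eps^{-1}\ln k$.

(c) We use the graph that separates strength from conductance in \cite[Appendix A]{FH}.
It consists of a path $v_0,\ldots,v_{n-1}$ with edges of weight $n-1$,
and an edge $e=v_0v_{n-1}$ of weight $1$.
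The time $\tau_e$ is at most the largest clock on the path, so $p_e=d_e\le(1+\ln n)/(n-1)$.
Suppose that $e$ is in none of the trees.
To preserve cuts, each path edge must get weight at most $5n/4$.
The vector $x(v_i)=i/(n-1)$ then has energy at most $\frac{5n}{4(n-1)}<\frac32$,
while its energy in the original graph is $2$.
So success requires that $e$ be sampled, and $\rho p_e\ge1/2$.
\end{proof}

\appendix

\section{Discussion of $d_e$}\label{app:d}

Equation \eqref{eq:foster} follows from the case $g=1$ of the next claim and the fact that $|T|=r$.

\begin{claim}\label{clm:bias}
For every measurable $g\ge0$,
$$
\Ex\big[\one[e\in T]\,g(\tau_e)\big]~=~u_e\int_0^\infty g(t)\Pr[\tau_e>t]\,dt .
$$
\end{claim}

\begin{proof}
With $\beta_e$ as in Section~\ref{sec:layers}, we have $\tau_e=\min\{X_e,\beta_e\}$,
and $e\in T$ when $X_e<\beta_e$.
The left side is therefore $\int_0^\infty g(t)\,u_ee^{-u_et}\Pr[\beta_e>t]\,dt$.
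By independence, $e^{-u_et}\Pr[\beta_e>t]=\Pr[\tau_e>t]$.
\end{proof}

Let the \emph{connectivity} $k_e$ be the least weight of a cut containing $e$.
In a graph, let the \emph{strength} $k'_e$ be the largest minimum cut value
of an induced subgraph containing $e$.

\begin{claim}
In any matroid, $d_e\ge1/k_e$. In a graph, $d_e\le2\ln(n)/k'_e$.
\end{claim}

\begin{proof}
If a cut $C$ contains $e$, then $e$ is not spanned before the first arrival in $C$,
which has mean $1/u(C)$.
For the second bound, use only the edges of an induced subgraph that attains $k'_e$.
While its arrived edges form $j\ge2$ components,
the edges between components have total weight at least $jk'_e/2$.
So the expected time to connect it is at most $\sum_{j=2}^n2/(jk'_e)$.
\end{proof}

In general matroids, $d_e$ cannot be replaced by $1/k_e$ in Theorem~\ref{thm:indep}.
Consider all nonzero vectors of $\mathbb F_2^r$, with unit weights.
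Every non-empty cut has at least $2^{r-1}$ elements, so $\sum_e1/k_e<2$.
Sampling with means $\gamma/k_e$ thus selects fewer than $2\gamma$ elements in expectation.
A sparsifier must meet every non-empty cut, so it must contain a basis.
Constant success probability therefore requires $\gamma=\Omega(r)$.

\section{Proofs for Section~\ref{sec:trees}}\label{app:conc}

Fix $e$, and write $\tau=\tau_e$ and $d=d_e$.
We first show that the moments of $\tau$ are at most those of an exponential variable with the same mean.
This is the standard argument for ``new better than used'' distributions \cite{BP}.

\begin{claim}\label{clm:moments}
$\Ex[\tau^k]\le k!\,d^k$ for every integer $k\ge1$.
\end{claim}

\begin{proof}
Use the Poisson arrivals of Section~\ref{sec:layers}.
If $\tau>s+t$, then $e$ is spanned neither by the arrivals in $(0,s]$ nor by those in $(s,s+t]$.
Hence $\Pr[\tau>s+t]\le\Pr[\tau>s]\Pr[\tau>t]$, and
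$$
\Ex[\tau^{k+1}]~=~(k+1)k\int_0^\infty\!\!\int_0^\infty t^{k-1}\Pr[\tau>s+t]\,ds\,dt
~\le~(k+1)\,d\,\Ex[\tau^k].
$$
The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:conc}]
Let $0<|\lambda|\le1/2$.
By Claim~\ref{clm:moments},
$\Ex[e^{\lambda\tau/d}]\le1+\lambda+\sum_{k\ge2}|\lambda|^k\le1+\lambda+2\lambda^2$, so
\begin{equation}\label{eq:mgf}
\Ex\big[e^{\lambda(\tau/d-1)}\big]~\le~e^{2\lambda^2}.
\end{equation}
We also have
\begin{equation}\label{eq:mgf2}
\Ex\big[\one[e\in T]\,e^{\lambda(\tau/d-1)}\big]~\le~2p_e .
\end{equation}
For $\lambda<0$ this holds because the exponential is at most $e^{1/2}<2$.
For $\lambda>0$, Claims~\ref{clm:bias} and~\ref{clm:moments} bound the left side by
$$
u_e\int_0^\infty e^{\lambda t/d}\Pr[\tau>t]\,dt
~=~p_e\,\frac{\Ex[e^{\lambda\tau/d}]-1}{\lambda}~\le~\frac{p_e}{1-\lambda}~\le~2p_e .
$$
The rounds are independent, so \eqref{eq:mgf} and \eqref{eq:mgf2} give
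$$
\Ex\big[e^{\lambda(\sigma_e/d-\rho)}\big]\le e^{2\lambda^2\rho}
\qquad\text{and}\qquad
\Ex\big[\one[e\in T_i]\,e^{\lambda(\sigma_e/d-\rho)}\big]\le2p_e\,e^{2\lambda^2\rho}.
$$
Apply Markov's inequality, with $\lambda=-\eta/4$ in the first bound and $\lambda=\pm\eta/4$ in the second.
In each case the resulting exponent is $2\lambda^2\rho-|\lambda|\eta\rho=-\eta^2\rho/8$.
\end{proof}

\end{document}
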